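# Sharp Momentum Thresholds for Online Heavy Ball Kaczmarz with Drifting and Dependent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kaczmarz method with heavy ball momentum recovers a signal $x^\ast\in\mathbb R^n$ from linear measurements that arrive one at a time. Jarman, Yaniv and Needell proved that it converges linearly for i.i.d. measurements, under a condition that forces the momentum below $1/(4n)$. We allow the measurement distribution to drift, or to depend arbitrarily on the past, and determine how much momentum each setting admits. Both answers depend only on a bound $L$ on the coherence of the measurements. For dependent measurements the condition is $8\beta^2L\le(1+\beta)(1-2\beta)^2$ with $\beta<1/2$, and beyond it the iterates can diverge exponentially. For independent measurements it is $2\beta L<(1-\beta)(1-2\beta)$, and beyond this threshold no dimension-free guarantee is possible. In both settings our rates are explicit, and are optimal to first order in the smallest eigenvalue of the measurement covariance.

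## I. Introduction

### A. The Kaczmarz Method

Many tasks in imaging and signal processing ask for a vector $x^\ast\in\mathbb R^n$ given measurements $y_t=\langle\varphi_t,x^\ast\rangle$. The Kaczmarz method [1] projects its current estimate onto the hyperplane defined by the latest measurement, so no measurement has to be stored. Strohmer and Vershynin [2] proved linear convergence in expectation for randomly sampled rows of a matrix. Chen and Powell [3] treated measurements drawn from more general distributions.

A real data stream need not be i.i.d., since its source may change over time or react to earlier measurements. Without momentum this causes no difficulty. If the conditional mean of $\varphi_t\varphi_t^\top/\|\varphi_t\|^2$ is always at least $\mu I$, the mean squared error contracts by a factor $1-\mu$ at every step. We will see that with momentum, drift and dependence each have a cost.

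### B. Heavy Ball Momentum

Polyak's heavy ball method [4] adds $\beta$ times the previous step to each update. Loizou and Richtárik [5] proved linear convergence of the resulting Kaczmarz variant for finite systems, and Jarman, Yaniv and Needell [6] extended this to i.i.d. streams. Let $\mu$ and $L$ be the extreme eigenvalues of $W=\mathbb E[\varphi\varphi^\top/\|\varphi\|^2]$. The main theorem of [6] assumes
$$4\beta+4\beta^2-(1+\beta)\mu+\beta L<0. \tag{1}$$
This forces $\beta<\mu/4\le 1/(4n)$, and the convergence factor obtained there is at least $1-\mu+4\beta$.

Later work proves acceleration with mini-batches [7], [8], while [9], [10] establish limits on acceleration. Two recent results are closer to ours. For i.i.d. data, the explicit second-moment condition of Lee, Zummo and Wu [11] specializes to $L(1+\beta)<2\mu(1-\beta)^2$, which requires $L<2\mu$. Jin, Zheng and Guo [12] allow dependent data under a weaker excitation condition than ours, but need a small step size and proportionally small momentum.

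In deterministic optimization, heavy ball has been studied through quadratic constraints [13] and the circle criterion [14]. At unit step size, the circle criterion for the sector $[0,1]$ gives $\beta\le(5-\sqrt{17})/4$. Both of our thresholds reduce to this value at $L=1$, and we do not regard that value as new.

In this work we find the sharp thresholds for every $L$, together with first-order optimal rates. The two thresholds differ whenever $L<1$.

## II. Method & Measurement Model

We study the method OHBK($\beta$) of [6] without modification. Given a deterministic $x_0$ and $\beta\in(0,1)$, it sets $x_1=x_0$ and
$$x_{t+1}=x_t-\frac{\langle\varphi_t,x_t\rangle-y_t}{\|\varphi_t\|^2}\varphi_t+\beta(x_t-x_{t-1}),\qquad t\ge1.$$

Let $n\ge2$, and let the nonzero vectors $\varphi_t$ be adapted to a filtration $(\mathcal F_t)$. Write
$$P_t=\frac{\varphi_t\varphi_t^\top}{\|\varphi_t\|^2},\qquad W_t=\mathbb E[P_t\mid\mathcal F_{t-1}].$$
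For $0<\mu\le L\le1$, we call $(\varphi_t)$ a **$(\mu,L)$-stream** if $\mu I\preceq W_t\preceq LI$ almost surely for all $t$. Since $\operatorname{tr}W_t=1$, we always have $\mu\le1/n\le1/2$. The parameter $L$ measures coherence: it bounds how strongly a measurement can align with a direction known in advance.

The stream is **independent** if the $\varphi_t$ are independent and $(\mathcal F_t)$ is their natural filtration. The $W_t$ are then deterministic, but may change arbitrarily with $t$. The model of [6] is the i.i.d. case.

Define $\beta_{\rm dep}(L)$ and $\beta_{\rm ind}(L)$ as the values of $\beta\in(0,1/2)$ at which, respectively,
$$\eta:=\frac{8\beta^2L}{(1+\beta)(1-2\beta)^2}\qquad\text{and}\qquad\rho:=\beta+\frac{2\beta L}{1-2\beta}$$
equal $1$. Both $\eta$ and $\rho$ increase with $\beta$. Some values, rounded down, are as follows.

| $L$ | $1$ | $3/4$ | $1/10$ | $1/50$ | $L\to0$ |
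|---|---|---|---|---|---|
| $\beta_{\rm dep}$ | 0.219 | 0.238 | 0.361 | 0.428 | $\frac12-\sqrt{L/3}+O(L)$ |
| $\beta_{\rm ind}$ | 0.219 | 0.250 | 0.425 | 0.481 | $\frac12-L+O(L^2)$ |

## III. Theoretical Results

Our rates are expressed through the function
$$q(A)=1-\frac{A\mu}{(1-\beta)(1-\beta+2\beta\mu)},$$
which satisfies $q(A)\le1-A\mu$ for $A>0$.

**Theorem 1 (Convergence for Dependent Streams).** *Let $0<\beta\le\beta_{\rm dep}(L)$, and set*
$$a=\frac{(1-2\beta)(1-\sqrt{1-\eta})}{2+(1-2\beta)(1+\sqrt{1-\eta})},\qquad A_{\rm dep}=1-2\beta-a\ \ge\ \frac{1-2\beta}{2}.$$
*On every $(\mu,L)$-stream, OHBK($\beta$) satisfies*
$$\mathbb E\|x_t-x^\ast\|^2\le(1+3\mu)\,q(A_{\rm dep})^t\,\|x_0-x^\ast\|^2 .$$

**Theorem 2 (Convergence for Independent Streams).** *Let $0<\beta\le\beta_{\rm ind}(L)$, and set $A_{\rm ind}=(1-2\beta)(1-\frac{\mu}{2L})$. On every independent $(\mu,L)$-stream, OHBK($\beta$) satisfies*
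$$\mathbb E\|x_t-x^\ast\|^2\le(1+3\mu)\max\{q(A_{\rm ind}),\rho^2\}^t\,\|x_0-x^\ast\|^2 .$$
*In particular, convergence is linear when $\beta<\beta_{\rm ind}(L)$.*

Theorem 1 contains the main theorem of [6] for $n\ge2$, because (1) implies $\beta<1/8<\beta_{\rm dep}(L)$. It also has a strictly smaller convergence factor. Indeed, $a\le(1-2\beta)\sqrt\eta/2\le\sqrt2\,\beta$, so $q(A_{\rm dep})\le1-\mu+4\beta\mu$.

For example, with Gaussian measurements in $\mathbb R^{50}$, condition (1) requires $\beta<0.005$. Theorem 2 allows $\beta=0.48$. Theorem 1 allows $\beta=0.42$ for any stream with the same conditional second moments.

The next two theorems show that the thresholds and rates cannot be improved. For fixed $\beta,L,n$, let $q^\ast_{\rm dep}(\mu)$ be the supremum of
$$\limsup_{t\to\infty}\big(\mathbb E\|x_t-x^\ast\|^2\big)^{1/t}$$
over all $x_0$ and all $(\mu,L)$-streams in $\mathbb R^n$. Define $q^\ast_{\rm ind}(\mu)$ in the same way for independent streams.

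**Theorem 3 (Sharpness for Dependent Streams).** *Let $L\in(0,1]$ and $n>1+1/L$.*

*(a) If $0<\beta\le\beta_{\rm dep}(L)$, then as $\mu\to0$,*
$$q^\ast_{\rm dep}(\mu)=1-\frac{A_{\rm dep}}{(1-\beta)^2}\mu+o(\mu).$$

*(b) If $\beta_{\rm dep}(L)<\beta<1$, then for every sufficiently small $\mu>0$ and every $x_0\ne x^\ast$ there is a $(\mu,L)$-stream on which $\|x_t-x^\ast\|$ grows exponentially for every outcome.*

**Theorem 4 (Sharpness for Independent Streams).** *Let $L\in(0,1]$.*

*(a) If $0<\beta<\beta_{\rm ind}(L)$ and $n>1+1/L$, then as $\mu\to0$,*
$$q^\ast_{\rm ind}(\mu)=1-\frac{1-2\beta}{(1-\beta)^2}\mu+o(\mu).$$
*This expansion is attained by i.i.d. streams.*

*(b) If $\beta_{\rm ind}(L)<\beta<1$, then for every $K$ there are a dimension $n$, a number $\mu>0$, an independent $(\mu,L)$-stream, a point $x_0\ne x^\ast$ and a time $t$ such that $\|x_t-x^\ast\|>K\|x_0-x^\ast\|$ with probability at least $1/2$.*

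Thus, below its threshold, drift does not affect the worst-case rate to first order. Dependence costs at most a factor of two in the first-order coefficient, up to and including its threshold. Immediately past that threshold it can cause divergence.

These statements concern whole classes of streams with $\mu$ allowed to be small. A particular distribution may tolerate more momentum. Also, Theorem 4(b) excludes guarantees whose prefactor depends only on $\beta$ and $L$, as ours and that of [6] can be taken to do. It does not assert divergence in a fixed dimension.

## IV. Proofs of Main Results

### A. Preliminaries

Set
$$e_t=x_t-x^\ast,\quad v_t=e_t-e_{t-1},\quad z_t=e_t-\beta e_{t-1},\quad p_t=P_te_t.$$
The sequence $z_t$ is a standard device [15], and weighted sums of $\|z_t\|^2$ and $\|v_t\|^2$ also appear in [11]. The update reads
$$z_{t+1}=z_t-p_t,\qquad v_{t+1}=\beta v_t-p_t.$$
Since $z_t=(1-\beta)e_t+\beta v_t$ and $\langle p_t,e_t\rangle=\|p_t\|^2$, we have
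$$\|z_{t+1}\|^2=\|z_t\|^2-(1-2\beta)\|p_t\|^2-2\beta\langle p_t,v_t\rangle, \tag{2}$$
$$\|v_{t+1}\|^2=\beta^2\|v_t\|^2+\|p_t\|^2-2\beta\langle p_t,v_t\rangle. \tag{3}$$
Write $E_t,N_t,Z_t$ for the expectations of $\|e_t\|^2,\|v_t\|^2,\|z_t\|^2$. Expanding squares gives
$$2\,\mathbb E\langle e_t,v_t\rangle=E_t-E_{t-1}+N_t,\qquad Z_t=(1-\beta)(E_t-\beta E_{t-1})+\beta N_t. \tag{4}$$

Both convergence proofs end with the following lemma.

**Lemma 5.** *Let $0<\beta<1/2$, $0\le\alpha\le1-2\beta$, $0<A\le1-2\beta$ and $0\le\tau\le1$. Put $B=\beta(1+\alpha)$ and $V_t=Z_t+\alpha N_t$. Suppose that numbers $R_t\ge0$ with $R_1=0$ satisfy, for all $t\ge1$,*
$$V_{t+1}+R_{t+1}\le V_t+\tau R_t-\mu\big[AE_t+B(E_t-E_{t-1})+(\beta+\alpha)N_t\big]. \tag{5}$$
*Then $E_t\le(1+3\mu)\bar q^{\,t}E_0$, where $\bar q=\max\{q(A),\tau\}$.*

*Proof.* Consider the polynomial
$$\chi(\lambda)=(\lambda-1)(\lambda-\beta)+\frac{\mu}{1-\beta}\big(A\lambda+B(\lambda-1)\big).$$
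Using $\beta\le B\le2\beta(1-\beta)$ and $A<1-\beta$, we find
$$\chi(0)\ge\beta-2\beta\mu\ge0,\qquad\chi(\beta)<0,\qquad\chi(1)=\frac{\mu A}{1-\beta}>0.$$
Its roots therefore satisfy $0\le\lambda_-<\beta<\lambda_+<1$. Moreover $\lambda_-\ge\lambda_-\lambda_+=\chi(0)\ge\beta-2\beta\mu$. Since $1-\lambda_+=\chi(1)/(1-\lambda_-)$, it follows that
$$1-\mu\le1-\frac{\mu(1-2\beta)}{(1-\beta)^2}\le\lambda_+\le q(A). \tag{6}$$

Let $U_t=(1-\beta)(E_t-\lambda_-E_{t-1})+(\beta+\alpha)N_t$. By (4), $U_t\ge V_t\ge0$, and (5) can be rewritten as
$$U_{t+1}+R_{t+1}\le\lambda_+(1-\beta)(E_t-\lambda_-E_{t-1})+(1-\mu)(\beta+\alpha)N_t+\tau R_t .$$
By (6), the right side is at most $\lambda_+U_t+\tau R_t\le\bar q(U_t+R_t)$. As $U_1=(1-\beta)(1-\lambda_-)E_0$, we obtain
$$E_t\le\lambda_-E_{t-1}+(1-\lambda_-)\bar q^{\,t-1}E_0.$$
Induction gives $E_t\le\frac{1-\lambda_-}{\bar q-\lambda_-}\bar q^{\,t}E_0$. Finally, (6) yields
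$$\frac{1-\bar q}{1-\lambda_-}\le\frac{\mu(1-2\beta)}{(1-\beta)^3}\le\frac{32\mu}{27},$$
where the last bound is attained at $\beta=1/4$. Since $\mu\le1/2$, the prefactor is at most $(1-32\mu/27)^{-1}\le1+3\mu$. ∎

### B. Proof of Theorem 1

We first explain the choice of $a$. Define the concave quadratic
$$Q(\alpha)=(1-\beta^2)\alpha(1-2\beta-\alpha)-L\beta^2(1+\alpha)^2.$$
The substitution $\alpha=\frac{(1-2\beta)(1-s)}{2+(1-2\beta)(1+s)}$, which is decreasing in $s\in[-1,1]$, gives
$$Q(\alpha)=\tfrac18(1+\alpha)^2(1+\beta)(1-2\beta)^2(1-s^2-\eta).$$
Hence $a$ is the smaller root of $Q$, and $Q'(a)>0$ when $\eta<1$. Put
$$A=1-2\beta-a,\qquad B=\beta(1+a),\qquad C=a(1-\beta^2).$$
Then $Q(a)=0$ says that $C=LB^2/A$.

Let $\mathcal V_t=\|z_t\|^2+a\|v_t\|^2$ and $V_t=\mathbb E\mathcal V_t$. By (2) and (3),
$$\mathcal V_t-\mathcal V_{t+1}=A\|p_t\|^2+2B\langle p_t,v_t\rangle+C\|v_t\|^2. \tag{7}$$
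The vectors $e_t$ and $v_t$ are $\mathcal F_{t-1}$-measurable. With $u_t=e_t+(B/A)v_t$, the conditional expectation of (7) is
$$A\langle u_t,W_tu_t\rangle+\frac{B^2}{A}\langle v_t,(LI-W_t)v_t\rangle\ \ge\ \mu A\|u_t\|^2.$$
Taking expectations and using (4), we obtain
$$V_t-V_{t+1}\ge\mu\big[AE_t+B(E_t-E_{t-1})+(B+C/L)N_t\big].$$
Since $B+C/L\ge\beta+a(1+\beta-\beta^2)\ge\beta+a$, Lemma 5 applies with $\alpha=a$, $\tau=0$ and $R_t=0$. ∎

### C. Proof of Theorem 2

The harmful term in (2) is $\langle p_t,v_t\rangle$. Under independence it can be controlled by the averaged steps $W_je_j$, which can be much shorter than the actual steps $P_je_j$. We start from the usual bias–variance decomposition (see, e.g., [8]) and apply a discrete Wronskian identity to each component.

**Lemma 6.** *For an independent stream, a deterministic matrix $H\succeq0$, and any $\rho>\beta$,*
$$-2\beta\,\mathbb E\langle He_t,v_t\rangle\le\frac{\beta}{\rho-\beta}\,\mathbb E\|He_t\|^2+\sum_{j=1}^{t-1}(\beta\rho)^{t-j}\,\mathbb E\|W_je_j\|^2.$$

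*Proof.* For $s\ge1$ let $\xi_s=(W_s-P_s)e_s$. The errors obey the recursion
$$u_{j+1}=(1+\beta)u_j-\beta u_{j-1}-W_ju_j \tag{8}$$
with the additional forcing term $\xi_j$.

Let $u^0$ solve (8) with $u^0_0=u^0_1=\xi_0:=e_0$. For $s\ge1$, let $u^s_j=0$ for $j\le s$, let $u^s_{s+1}=\xi_s$, and continue by (8). Then $e_j=\sum_{s=0}^{t-1}u^s_j$ for $j\le t$.

Because the $W_j$ are deterministic, each $u_j^s$ is a deterministic matrix applied to $\xi_s$. For $s\ge1$ the $\xi_s$ are martingale differences, so $\mathbb E[\xi_s\xi_{s'}^\top]=0$ whenever $s\ne s'$. Thus all three kinds of expectation in the lemma split into sums over $s$. It suffices to prove the inequality pointwise for each component $u=u^s$ with $s<t$.

For $j\ge s$, put $c_j=1$ if $s=0$, and $c_j=1-\beta^{j-s}$ if $s\ge1$. In both cases $c_j$ is nonnegative and nondecreasing, $c_t>0$, and $c_{j+1}=(1+\beta)c_j-\beta c_{j-1}$. The Wronskian $w_j=c_{j-1}u_j-c_ju_{j-1}$ therefore satisfies
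$$w_{s+1}=0,\qquad w_{j+1}=\beta w_j-c_jW_ju_j\quad(j>s).$$
Since $c_t(u_t-u_{t-1})=(c_t-c_{t-1})u_t+w_t$, we get
$$u_t-u_{t-1}=\frac{c_t-c_{t-1}}{c_t}\,u_t-\sum_{j=s+1}^{t-1}\beta^{t-1-j}\frac{c_j}{c_t}\,W_ju_j .$$
The first term has nonnegative inner product with $Hu_t$, and $0\le c_j/c_t\le1$. Hence
$$\begin{aligned}-2\beta\langle Hu_t,u_t-u_{t-1}\rangle&\le\sum_{j=1}^{t-1}2\beta^{t-j}\|Hu_t\|\,\|W_ju_j\|\\&\le\sum_{j=1}^{t-1}\Big[(\beta/\rho)^{t-j}\|Hu_t\|^2+(\beta\rho)^{t-j}\|W_ju_j\|^2\Big].\end{aligned}$$
Summing the geometric series proves the lemma. ∎

Now take $\rho$ as in Section II, so that
$$\gamma:=\frac{\beta}{\rho-\beta}=\frac{1-2\beta}{2L}.$$
Define $H_t=W_t-\mu I\succeq0$ and
$$D_t=\mathbb E\langle e_t,H_te_t\rangle,\qquad S_t=\sum_{j=1}^{t-1}(\beta\rho)^{t-j}\,\mathbb E\|W_je_j\|^2,\qquad R_t=\frac{S_t}{\rho(\rho-\beta)}.$$
By (2), (4), and Lemma 6 with $H=H_t$,
$$Z_{t+1}\le Z_t-(1-2\beta)(D_t+\mu E_t)-\beta\mu(E_t-E_{t-1}+N_t)+\gamma\,\mathbb E\|H_te_t\|^2+S_t.$$
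Since $R_{t+1}=\gamma(S_t+\mathbb E\|W_te_t\|^2)$ and $\rho^2R_t=(1+\gamma)S_t$, we also have
$$R_{t+1}=\rho^2R_t-S_t+\gamma\,\mathbb E\|W_te_t\|^2.$$
The matrices $H_t$ and $W_t$ commute, so $H_t^2+W_t^2=2H_tW_t+\mu^2I\preceq2LH_t+\mu^2I$. Therefore
$$\gamma\big(\mathbb E\|H_te_t\|^2+\mathbb E\|W_te_t\|^2\big)\le(1-2\beta)D_t+\gamma\mu^2E_t.$$
When we combine the last three displays, both $S_t$ and $D_t$ cancel:
$$Z_{t+1}+R_{t+1}\le Z_t+\rho^2R_t-\mu\big[A_{\rm ind}E_t+\beta(E_t-E_{t-1})+\beta N_t\big].$$
Lemma 5 with $\alpha=0$ and $\tau=\rho^2$ completes the proof. ∎

### D. Proof of Theorem 3

Both parts use a stream whose dominant direction follows the previous step. Put
$$L_0=L-(n-1)\mu,\qquad\nu=\mu+\frac{1-L}{n-2}.$$
Then $L_0+\mu+(n-2)\nu=1$. Because $n>1+1/L$, both $L_0$ and $\nu$ lie in $[\mu,L]$ for small $\mu$.

At time $t$, given $e_t\neq0$, use Gram–Schmidt to choose an orthonormal basis $b_1,\dots,b_n$ such that
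$$e_t=\|e_t\|b_1,\qquad v_t=\|e_t\|(h_tb_1+\omega_tb_2),\qquad\omega_t\ge0.$$
Note that $h_1=\omega_1=0$. Given an angle $\theta_t\ge0$ determined by the past, draw fresh independent uniform signs $\zeta_2,\dots,\zeta_n$ and set
$$\varphi_t=\sqrt{L_0}\,(b_1\sin\theta_t-b_2\cos\theta_t)+\zeta_2\sqrt\mu\,(b_1\cos\theta_t+b_2\sin\theta_t)+\sqrt\nu\sum_{j\ge3}\zeta_jb_j.$$
This is a unit vector, and $W_t$ has eigenvalues $L_0,\mu,\nu,\dots,\nu$. We thus obtain a $(\mu,L)$-stream.

**Lemma 7.** *Fix $K>0$ and put $M=5K^2/(1-\beta)$. Suppose that $\theta_t,\omega_t,\sqrt\mu\le K\varepsilon$ and $|h_t|\le M\varepsilon^2$. Let $r_t=\sqrt L\,\theta_t+\zeta_2\sqrt\mu$. For small $\varepsilon$ we have $e_{t+1}\ne0$ and*
$$\frac{\|p_t\|^2}{\|e_t\|^2}=r_t^2+O(\varepsilon^4),\qquad\frac{\langle p_t,v_t\rangle}{\|e_t\|^2}=-\sqrt L\,r_t\omega_t+O(\varepsilon^4), \tag{9}$$
$$\omega_{t+1}^2=\beta^2\omega_t^2+2\beta\sqrt L\,\omega_tr_t+r_t^2+O(\varepsilon^4). \tag{10}$$
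*If also $\omega_{t+1}\le K\varepsilon$, then $|h_{t+1}|\le M\varepsilon^2$. The implied constants and the required smallness of $\varepsilon$ depend only on $K,\beta,L,n$.*

*Proof.* Scale so that $\|e_t\|=1$. The definition of $\varphi_t$ gives
$$\langle\varphi_t,e_t\rangle=r_t+O(\varepsilon^3),\qquad\langle\varphi_t,v_t\rangle=-\sqrt L\,\omega_t+O(\varepsilon^3),$$
which proves (9). By (3), $\|v_{t+1}\|^2$ equals the right side of (10).

Next, $\langle e_t,v_{t+1}\rangle=\beta h_t-\|p_t\|^2=O(\varepsilon^2)$. Hence $\|e_{t+1}\|^2=1+O(\varepsilon^2)$ and
$$h_{t+1}=\frac{\langle e_{t+1},v_{t+1}\rangle}{\|e_{t+1}\|^2}=\beta h_t-r_t^2+\|v_{t+1}\|^2+O(\varepsilon^4).$$
Now (10) follows from $\omega_{t+1}^2=\|v_{t+1}\|^2/\|e_{t+1}\|^2-h_{t+1}^2$. If $\omega_{t+1}\le K\varepsilon$, then $|r_t|\le2K\varepsilon$ gives $|h_{t+1}|\le(\beta M+4K^2)\varepsilon^2+O(\varepsilon^4)\le M\varepsilon^2$. ∎

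Under the hypotheses of the lemma we also have
$$\|v_t\|^2=\big(\omega_t^2+O(\varepsilon^4)\big)\|e_t\|^2,\qquad\|z_t\|^2=\big((1-\beta)^2+O(\varepsilon^2)\big)\|e_t\|^2. \tag{11}$$
In the inductions below, the last assertion of the lemma maintains the bound on $h_t$. We write $\Gamma(k)=\beta^2+2\beta Lk+Lk^2$.

*Part (a).* Theorem 1 gives the upper bound. For the lower bound, suppose first that $\eta<1$. Take $A,B,C$ as in Section IV-B, and let $k=B/A$. Using $C=LB^2/A$,
$$A(1-\Gamma(k))=(1-\beta^2)A-C-2L\beta B=Q'(a)>0,$$
so $\Gamma(k)<1$. Choose
$$\varepsilon=\sqrt\mu,\qquad\theta_t=k\omega_t,\qquad K_0=\frac{2}{1-\sqrt{\Gamma(k)}},\qquad K=K_0\max\{1,k\}.$$

The quadratic form in $(\omega_t,r_t)$ in (10) is positive semidefinite, so its square root obeys the triangle inequality. If $\omega_t\le K_0\varepsilon$, then
$$\omega_{t+1}^2\le\big(\sqrt{\Gamma(k)}\,\omega_t+\varepsilon\big)^2+O(\varepsilon^4)\le(K_0-1)^2\varepsilon^2+O(\varepsilon^4)\le K_0^2\varepsilon^2.$$
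By induction, Lemma 7 applies at all times and for all outcomes.

Given the past, $r_t$ has mean $\sqrt Lk\omega_t$ and second moment $Lk^2\omega_t^2+\mu$. So (7), (9) and (11) give
$$\mathcal V_t-\mathbb E[\mathcal V_{t+1}\mid\mathcal F_{t-1}]=\big[A\mu+(ALk^2-2BLk+C)\omega_t^2+O(\mu^2)\big]\|e_t\|^2.$$
The coefficient of $\omega_t^2$ is zero. Also $\mathcal V_t=((1-\beta)^2+O(\mu))\|e_t\|^2$ by (11). Therefore, uniformly in $t$,
$$V_{t+1}\ge\Big(1-\frac{A\mu}{(1-\beta)^2}-O(\mu^2)\Big)V_t.$$
Since $V_t$ and $E_t$ are comparable, the lower bound follows.

If $\eta=1$, apply this bound with $L'<L$ close to $L$. Every $(\mu,L')$-stream is a $(\mu,L)$-stream, and $A_{\rm dep}$ is continuous in $L$, so we may let $L'\uparrow L$.

*Part (b).* We can choose $k>0$ with
$$\Gamma(k)>1,\qquad(1-2\beta)k<2\beta. \tag{12}$$
For $\beta\ge1/2$ any large $k$ works. For $\beta<1/2$ we have $\Gamma\big(\tfrac{2\beta}{1-2\beta}\big)-1=(1-\beta^2)(\eta-1)>0$, so we take $k$ slightly below $\frac{2\beta}{1-2\beta}$.

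Set $\varepsilon=\mu^{1/6}$ and $K=2/(1-\beta)$. Let $\theta_1=\varepsilon$, and let $\theta_t=\min\{k\omega_t,\varepsilon\}$ for $t\ge2$. Then (10) becomes
$$\omega_{t+1}^2=\beta^2\omega_t^2+2\beta L\omega_t\theta_t+L\theta_t^2+O(\varepsilon^4).$$
For small $\varepsilon$, induction gives $\sqrt L\,\varepsilon/2\le\omega_t\le K\varepsilon$ for all $t\ge2$:

- The upper bound persists because $\omega_{t+1}^2\le(\beta K+1)^2\varepsilon^2+O(\varepsilon^4)$ and $\beta K+1=K-1$.
- If $\theta_t=\varepsilon$, as at $t=1$, then $\omega_{t+1}^2\ge L\varepsilon^2-O(\varepsilon^4)$.
- Otherwise $\omega_{t+1}^2=\Gamma(k)\omega_t^2+O(\varepsilon^4)\ge\omega_t^2$.

In particular, $\theta_t$ stays above a fixed multiple of $\varepsilon$. For $t\ge2$ we have $\omega_t\ge\theta_t/k$, so (2), (9) and (12) give
$$\frac{\|z_{t+1}\|^2-\|z_t\|^2}{\|e_t\|^2}\ge L\theta_t^2\Big(\frac{2\beta}{k}-(1-2\beta)\Big)-O(\varepsilon^4)\ge c\,\varepsilon^2$$
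with a constant $c>0$. By (11), both $\|z_t\|$ and $\|e_t\|$ grow exponentially, whatever the signs. ∎

### E. Proof of Theorem 4

In this subsection $b_1,b_2,\dots$ denote coordinate vectors.

*Part (a).* Theorem 2 gives the upper bound, since $\rho<1$ does not depend on $\mu$. The lower bound is a known type of one-dimensional calculation (compare [16]).

Draw $\varphi_t=b_1$ with probability $\mu$, and otherwise draw uniformly from $b_2,\dots,b_n$. For $\mu\le1/n$ this is an i.i.d. $(\mu,L)$-stream. Starting from $e_0=b_1$, the error stays on the first axis, so we treat it as a scalar.

The vector $(\mathbb Ez_t^2,\mathbb Ez_tv_t,\mathbb Ev_t^2)$ evolves by a matrix $\operatorname{diag}(1,\beta,\beta^2)+\mu G$, where $G$ does not depend on $\mu$. Substituting $e_t=(z_t-\beta v_t)/(1-\beta)$ into (2) shows that $G_{11}=-(1-2\beta)/(1-\beta)^2$.

For small $\mu$, the dominant eigenvalue is simple and equals $1+\mu G_{11}+O(\mu^2)$. Its spectral projection tends to $\operatorname{diag}(1,0,0)$ as $\mu\to0$, and the initial vector is $((1-\beta)^2,0,0)$. Hence $Z_t^{1/t}$ converges to this eigenvalue. Since $Z_t\le2(E_t+E_{t-1})$, the lower bound follows.

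*Part (b).* The hypothesis says that
$$\kappa:=\frac{2\beta L}{1-\beta}-(1-2\beta)>0.$$
Let $m=\lceil1/L\rceil$. We say that the method is *at rest* when $v_t=0$.

*Step 1: an amplifier.* Split $\mathbb R^N$, with $N=2+mT$, into the plane spanned by $b_1,b_2$ and coordinate blocks $\mathcal B_1,\dots,\mathcal B_T$ of dimension $m$. For $t\le T$, take independent measurements
$$\varphi_t=\sqrt L\,u_t+\sqrt{1-L}\,\psi_t,$$
where $u_t$ is a deterministic unit vector in the plane and $\psi_t$ is uniform on the unit sphere of $\mathcal B_t$. Then $W_t\preceq LI$.

Start at rest from $e_0=b_1$. Fix $T$ and let $\varepsilon>0$ be small. Since $e_t\perp\mathcal B_t$, we have $\langle\varphi_t,e_t\rangle=\sqrt L\langle u_t,e_t\rangle$. Inductively, the planar part of $e_t$ is deterministic and equals $b_1+O_T(\varepsilon)$. We can therefore choose $u_t=b_2+O_T(\varepsilon)$ so that $\langle\varphi_t,e_t\rangle=\varepsilon$.

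With this choice $p_t=\varepsilon\varphi_t$ and $v_t=-\varepsilon\sum_{j<t}\beta^{t-1-j}\varphi_j$. Summing (2) gives the deterministic quantity
$$\begin{aligned}\frac{\|z_{T+1}\|^2-\|z_1\|^2}{\varepsilon^2}&=-(1-2\beta)T+2L\sum_{1\le j<t\le T}\beta^{t-j}\langle u_t,u_j\rangle\\&\ge\kappa T-\frac{2}{(1-\beta)^2}-O_T(\varepsilon).\end{aligned}$$
Choose $T$ large and then $\varepsilon$ small. Then $\|z_{T+1}\|=\Lambda\|z_1\|$ for every outcome, with a constant $\Lambda>1$.

If all later measurements are orthogonal to this copy of $\mathbb R^N$, then $z_t$ stays fixed and $v_t\to0$. The state thus tends to rest at the error $z_{T+1}/(1-\beta)$, which has norm $\Lambda$.

*Step 2: repetition.* Reserve $m$ extra coordinates on which the error is zero. An *idle step* draws its measurement uniformly from their unit sphere, so that $W_t\preceq LI$ and $p_t=0$.

Suppose the method is at rest, with error supported on $d$ specified coordinates. Attach $N-1$ unused coordinates to each of them. Run the amplifier on each of the resulting $d$ blocks in turn, and then take $J$ idle steps. The blocks evolve separately, and each remains at rest until its turn. By linearity, as $J\to\infty$ the state tends to a rest state supported on $dN$ coordinates, with error exactly $\Lambda$ times as long as before.

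Starting from $e_0=b_1$, perform $g$ such rounds in dimension $n=N^g+m$, where $\Lambda^g>K$. On the non-reserved coordinates, the transition matrix of $J$ idle steps is deterministic and converges as $J\to\infty$. The remaining transition matrices are uniformly bounded, and their number does not depend on $J$. The final error norm therefore tends to $\Lambda^g$ uniformly over outcomes. Fix $J$ so that it always exceeds $K$.

*Step 3: the lower spectral bound.* Independently replace each of these finitely many measurements, with probability $\delta$, by a uniform unit vector in $\mathbb R^n$. Use uniform unit vectors at all later times. Since $1/n\le L$, this is an independent $(\delta/n,L)$-stream. For small $\delta$, no replacement occurs with probability at least $1/2$. ∎

## V. Conclusion and Future Directions

We have extended the convergence guarantee for online heavy ball Kaczmarz from i.i.d. sources to drifting and dependent ones. The admissible momentum grows from order $1/n$ to a constant between $0.219$ and $1/2$, determined by the coherence of the stream. For dependent streams the threshold marks the onset of divergence. For independent streams it marks the loss of dimension-free control. Below each threshold, our rate is optimal to first order in $\mu$.

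Several questions remain open. We have not determined the exact thresholds when $\mu$ is fixed, nor the threshold for eventual convergence of independent streams when the prefactor may depend on $n$. It would also be useful to interpolate between $\beta_{\rm dep}$ and $\beta_{\rm ind}$ under mixing assumptions, and to allow noisy measurements.
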